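\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{babel,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A short proof of the finite size corrections to the overlaps of the
random energy model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Derrida and Mottishaw found that, below the freezing temperature $T_c$, the
leading finite size corrections to the overlaps of the random energy model are
given by Parisi's one step formula with fluctuating blocks of negative variance.
We give a short proof, in which the correction appears directly as a second
order differential operator acting on Parisi's formula. The moments of the
fluctuations are read off from its coefficients. The proof applies at fixed
$0<T<T_c$ to the overlaps of any fixed number of copies, weighted by any fixed
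power $m<T/T_c$ of the partition function, in the original model and in its
Poisson version. It shows that the remainder is $O(\log^2N/N^2)$, and that this
order is attained for two copies.
\end{abstract}

\section{Introduction}

When replica symmetry is broken in one step \citep{Parisi}, $m$ replicas are
divided into $r$ blocks of size $\mu$, and the overlaps follow from counting the
ways of placing a few replicas in these blocks. Since $m$, $r$ and $\mu$ are not
integers, it is not clear how they should fluctuate in a finite system
\citep{Nieuwenhuizen,FPR,CPV}. The random energy model (REM) \citep{Derrida81} is
a natural place to ask, because it can be treated without replicas. Its overlaps
in the thermodynamic limit have long been known \citep{GM,DT,Ruelle}; in
probability theory they are the sampling formula of the Poisson--Dirichlet
distribution \citep{PY}.

The leading corrections were obtained by Derrida and Mottishaw \citep{DM15}. They
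expand an exact integral, integrate each term, and reduce the result to a long
expression in derivatives of Gamma functions, their equation (44). They then
propose six moments for the fluctuations of the blocks, their equation (54), and
check that Parisi's formula with these fluctuations gives the same expression.
The reduction and the check are both described as tedious and are omitted, and
the remainder is not estimated. Two later papers by the same authors recover
parts of the result. In \citep{DM17}, on the generalised REM, the unweighted
overlap of a single group of copies is corrected by keeping the derivatives of
Parisi's expression unevaluated, an idea that we also use. In \citep{DM24} the
Gaussian density is written as a superposition of complex exponentials. This
explains the negative variance of the block size very quickly, but the weights of
the blocks involve moments of the partition function, and the other five moments
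are not derived there.

Here we prove the whole result, and need neither the reduction nor the check. We
start, as in \citep{DM15}, from an integral representation and from the fact that
the Gaussian factor in the density acts as a second derivative in $\mu$. The new
step is to leave $r$ free in the resulting Euler integral, instead of setting it
to $m/\mu$. Every logarithm in the integrand then becomes a derivative in $r$,
and the identity $p\,\Gamma(p-r)-\Gamma(p+1-r)=r\,\Gamma(p-r)$ merges the
contributions of the occupied and unoccupied levels. The six moments come out of
one application of the product rule. The calculation is short enough that its
remainder can be bounded by Taylor's formula.

Section 2 defines the model and states the result. Section 3 contains the proof,
except for an elementary comparison of the original and Poisson models which is
in Appendix A. Section 4, which the proof does not use, puts the result in the
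other forms found in \citep{DM15}.

\section{The model and its overlaps}

In this section we fix the notation, recall Parisi's formula and state what is to
be proved.

\subsection{The REM and the Poisson REM}

The REM has $2^N$ independent centred Gaussian energies $E_j$ of variance
$NJ^2/2$. At inverse temperature $\beta=1/T$, put $E_0=-NJ\sqrt{\log2}$ and
$u_j=-\beta(E_j-E_0)$. The mean density of the levels $u_j$ is exactly
\begin{equation}
n(u)=a\,e^{-\mu u-\delta u^2}\ ,\label{density}
\end{equation}
where
\begin{equation}
\mu=\frac{2\sqrt{\log2}}{\beta J}=\frac{T}{T_c}\ ,\qquad
\delta=\frac1{N\beta^2J^2}\ ,\qquad a=\sqrt{\delta/\pi}\ .\label{values}
\end{equation}
In the notation of \citep{DM15}, $\delta=\epsilon/\beta^2$ and $a=A/\beta$.

It is useful to treat $a,\mu,\delta$ as independent parameters. Let
$M=\int n=a\sqrt{\pi/\delta}\,e^{\mu^2/4\delta}$. The levels are drawn
independently with density $n/M$. Their number is Poisson with mean $M$ in the
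\emph{Poisson model}, and equals $M$ in the \emph{fixed number model}, which is
defined when $M$ is an integer. For the values (\ref{values}) one has $M=2^N$,
and these two models are the Poisson REM and the REM.

\subsection{The weighted overlaps}

Write $Z=\sum_je^{u_j}$, so that the usual partition function is
$e^{-\beta E_0}Z$. Fix integers $p\ge1$ and $k_1,\dots,k_p\ge1$, with
$K=k_1+\dots+k_p$. The probability that $p$ given groups of $k_1,\dots,k_p$
copies occupy $p$ different levels, one for each group, is
\begin{equation}
P=P_{k_1,\dots,k_p}=Z^{-K}\sum_{j_1,\dots,j_p\ \mathrm{distinct}}
e^{k_1u_{j_1}+\dots+k_pu_{j_p}}\ .\label{P}
\end{equation}
Its weighted average is $\langle P\rangle_m=\langle Z^mP\rangle/\langle
Z^m\rangle$, where $\langle\cdot\rangle$ is the average over samples. The empty
sample of the Poisson model, which has probability $e^{-M}$, counts as zero in
every average. Since $P_1=1$, the denominator is the case $p=k_1=1$ of the
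numerator.

\subsection{Parisi's formula with fluctuating blocks}

Let $g(\mu)=-\Gamma(-\mu)$, which is positive for $0<\mu<1$, and let $h_0=1$ and
$h_k(\mu)=\Gamma(k-\mu)/g(\mu)$ for $k\ge1$. Parisi's expression for the overlap,
when there are $r$ blocks and the groups lie in blocks of sizes
$\mu_1,\dots,\mu_p$, is
\begin{equation}
R(r;\mu_1,\dots,\mu_p)=\frac{\Gamma(p-r)}{\Gamma(-r)}\,
\frac{\Gamma(-m)}{\Gamma(K-m)}\,H\ ,\qquad H=\prod_{i=1}^ph_{k_i}(\mu_i)\ .
\label{R}
\end{equation}
For us this is only the definition of a polynomial in $r,\mu_1,\dots,\mu_p$. Put
$r=m/\mu+\eta$ and $\mu_i=\mu+\psi_i$. The average $\{R\}$ over the blocks is
defined by expanding $R$ to second order in $\eta,\psi_i$ and substituting
\begin{equation}
\begin{aligned}
\{\psi_i\}&=\frac{2\delta\theta}{\mu}\ ,&
\{\psi_i^2\}&=-2\delta\ ,&
\{\psi_i\psi_j\}&=0\quad(i\ne j)\ ,\\
\{\eta\}&=-\frac{2\delta}{\mu^2}\Big(1+\frac{m\theta}{\mu}\Big)\ ,\quad&
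\{\eta^2\}&=-\frac{2m\delta}{\mu^3}\ ,\quad&
\{\eta\psi_i\}&=\frac{2\delta}{\mu}\ ,
\end{aligned}\label{moments}
\end{equation}
where, with $\Psi=\Gamma'/\Gamma$ and $g=g(\mu)$,
\begin{equation}
\theta=\log(ag)+\mu\Psi(-\mu)-\Psi(-m/\mu)\ .\label{theta}
\end{equation}
These are the moments (54) of \citep{DM15}. Writing
$\partial_i=\partial/\partial\mu_i$, the definition says that
$\{R\}=R+\delta\,\cL R$ at $r=m/\mu$, $\mu_i=\mu$, with
\begin{equation}
\cL=-\sum_i\partial_i^2+\frac2\mu(\partial_r+\theta)\sum_i\partial_i
-\frac{r}{\mu^2}\,\partial_r^2-\frac{2(1+r\theta)}{\mu^2}\,\partial_r\ .
\label{L}
\end{equation}
At $m=0$, $\{R\}$ means its limit as $m\to0$, which will be shown to exist.

\medskip\noindent\textbf{Theorem.} {\itshape Fix $p$ and $k_1,\dots,k_p$, and let
$0<\mu<1$ and $m<\mu$.

\smallskip\noindent
{\upshape(a)} In both the Poisson and the fixed number model, as $\delta\to0$,
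\begin{align}
\langle P_{k_1,\dots,k_p}\rangle_m&=\{R\}+O(\delta^2)\ ,\label{main}\\
\langle Z^m\rangle&=\frac{\Gamma(1-m/\mu)}{\Gamma(1-m)}\,(ag)^{m/\mu}\,
\big(1+O(\delta)\big)\ ,\label{Zm}
\end{align}
uniformly for $(a,\mu,m)$ in compact subsets of
$D=\{a>0,\ 0<\mu<1,\ m<\mu\}$.

\smallskip\noindent
{\upshape(b)} In the REM and the Poisson REM, where $a$ depends on $N$ through
{\upshape(\ref{values})}, the same formulas hold as $N\to\infty$ at fixed
$\beta,J,m$, with $O(\delta^2)$ replaced by $O(\log^2N/N^2)$ and $O(\delta)$ by
$O(\log^2N/N)$. For $P_2$ the remainder in {\upshape(\ref{main})} is exactly of
order $\log^2N/N^2$.}

\medskip
Formulas (\ref{main}) and (\ref{Zm}) are the results (44), (49), (54) and (46) of
\citep{DM15}, obtained there for the Poisson model with $0<m<\mu$ or $m\to0$; for
the moments see also \citep{GD}. The remainder $O(\epsilon^2)$ written in
\citep{DM15} is thus correct at fixed $A$, and gains a factor $\log^2N$ when $A$
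takes its value in the REM.

\section{Derivation of the finite size corrections}

We write $\langle Z^mP\rangle$ as a single integral, compute its first order in
$\delta$ and bound the rest. This gives (a). A shift of the energies then gives
(b).

\subsection{An integral for the overlaps}

This step is standard \citep{Derrida97,Pitman,DM15}. Let
$\varphi_0(v)=1-\exp(-e^v)$, let $\varphi_k(v)=\exp(kv-e^v)$ for $k\ge1$, and put
\begin{equation}
f_k(y)=\int\varphi_k(y+u)\,n(u)\,\dd u
=a\,e^{\mu y}\int\varphi_k(v)\,e^{-\mu v-\delta(v-y)^2}\dd v\ .\label{f}
\end{equation}
Integrals without limits are over the real line. Inserting
$\Gamma(K-m)Z^{m-K}=\int\exp[(K-m)y-e^yZ]\,\dd y$ in (\ref{P}) gives
\[
\Gamma(K-m)\,Z^mP=\int\dd y\,e^{-my}\sum_{j_1,\dots,j_p\ \mathrm{distinct}}\
\prod_{i=1}^p\varphi_{k_i}(y+u_{j_i})
\prod_{j\ne j_1,\dots,j_p}\big[1-\varphi_0(y+u_j)\big]\ .
\]
Everything is nonnegative, so we may average under the integral. If there are
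$\nu\ge p$ levels, the sum has average $w_\nu f_{k_1}\cdots f_{k_p}$, where
\begin{equation}
w_\nu=\frac{\nu!}{(\nu-p)!\,M^p}\Big(1-\frac{f_0}M\Big)^{\nu-p}\ .\label{w}
\end{equation}
Since $\sum_{\nu\ge p}e^{-M}M^\nu w_\nu/\nu!=e^{-f_0}$, the Poisson model has
\begin{equation}
\Gamma(K-m)\,\langle Z^mP\rangle=\int e^{-my}\,G_\delta(y)\,\dd y\ ,\qquad
G_\delta=e^{-f_0}f_{k_1}\cdots f_{k_p}\ .\label{exact}
\end{equation}
In the fixed number model $e^{-f_0}$ is replaced by $w_M$. By Appendix A this
changes the integral by $O(\delta^2)$, so it is enough to study (\ref{exact}).

\subsection{The first order}

At $\delta=0$, (\ref{f}) is a Gamma integral, and for every $k\ge0$
\[
f_k=s\,h_k(\mu)\ ,\qquad s=a\,g(\mu)\,e^{\mu y}\ .
\]
Put $x=\partial_\mu\log s=y-\Psi(-\mu)$, and $c=\partial_\mu x$, which does not
depend on $y$. The density satisfies $\partial_\delta n=-\partial_\mu^2n$, so at
$\delta=0$
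\[
\partial_\delta f_k=-\partial_\mu^2(s\,h_k)
=-s\,\big[h_k''+2x\,h_k'+(x^2+c)\,h_k\big]\ .
\]
Therefore $G_\delta$ and its derivative $\dot G_\delta$ with respect to $\delta$
are given at $\delta=0$ by
\begin{equation}
G_0=s^pe^{-s}H\ ,\qquad
\dot G_0=-s^pe^{-s}\Big[\sum_i\partial_i^2+2x\sum_i\partial_i
+(x^2+c)(p-s)\Big]H\ ,\label{Gdot}
\end{equation}
at $\mu_i=\mu$. We show in section \ref{remainder} that replacing $G_\delta$ by
$G_0+\delta\dot G_0$ in (\ref{exact}) costs $O(\delta^2)$.

Take $s$ as the variable of integration. We have $s=b\,e^{\mu x}$ with
$b=ag\,e^{\mu\Psi(-\mu)}$, and
\[
e^{-my}\,\dd y=\kappa\,(b/s)^r\,\frac{\dd s}s\qquad\text{at } r=\frac m\mu\ ,
\qquad\text{where }\ \kappa=\frac1\mu\Big(\frac{ag}b\Big)^{m/\mu}\ .
\]
Now let $r<1$ be a free variable, and put
$I_r[\phi]=\int_0^\infty(b/s)^r\,s^{p-1}e^{-s}\,\phi\,\dd s$ for polynomials
$\phi$ in $x$ and $s$. From $\Gamma(z+1)=z\Gamma(z)$ and $(b/s)^r=e^{-r\mu x}$
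one gets
\begin{equation}
I_r[1]=b^r\,\Gamma(p-r)\ ,\qquad I_r[p-s]=r\,I_r[1]\ ,\qquad
I_r[x\phi]=-\frac1\mu\,\partial_rI_r[\phi]\ .\label{rules}
\end{equation}
So in (\ref{Gdot}) the factor $p-s$ becomes $r$, and then $x$ becomes
$-\partial_r/\mu$. With $W=b^r\,\Gamma(p-r)H/\Gamma(K-m)$, this gives
\begin{equation}
\langle Z^mP\rangle=\kappa W-\kappa\delta\Big[\sum_i\partial_i^2W
-\frac2\mu\,\partial_r\sum_i\partial_iW
+\Big(\frac{\partial_r^2}{\mu^2}+c\Big)(rW)\Big]+O(\delta^2)\label{W}
\end{equation}
at $r=m/\mu$, $\mu_i=\mu$. For $p=k_1=1$ we have $H=\mu$, and the first term
gives (\ref{Zm}).

Suppose that $m\ne0$. By (\ref{R}), $W=B(r)R$ with
$B(r)=b^r\,\Gamma(-r)/\Gamma(-m)$, and at $r=m/\mu$
\[
B'=\theta B\ ,\qquad(rB)'=(1+r\theta)B\ .
\]
Apply the product rule in (\ref{W}). The terms containing a derivative of $R$ are
those of (\ref{L}), and so
\begin{equation}
\langle Z^mP\rangle=\kappa B\,\big[(1-\delta\lambda)R+\delta\,\cL R\big]
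+O(\delta^2)\ ,\label{num}
\end{equation}
where $\lambda=(rB)''/(\mu^2B)+cr$. None of $\kappa,B,\lambda$ depends on $p$ or
on the $k_i$. For $p=k_1=1$ we have $R=r\mu_1/m$, whose value is $1$, and
$\cL(r\mu_1)=\frac2\mu(1+r\theta)-\frac2\mu(1+r\theta)=0$. Hence
$\langle Z^m\rangle=\kappa B(1-\delta\lambda)+O(\delta^2)$. Dividing (\ref{num})
by this gives (\ref{main}).

Finally, (\ref{W}) holds on all of $D$. Its coefficients are smooth there and its
first term is positive. Thus
\begin{equation}
\langle P\rangle_m=Q_0+\delta\,Q_1+O(\delta^2)\label{Q}
\end{equation}
with $Q_0,Q_1$ smooth on $D$. We have just seen that $Q_0=R$ and $Q_1=\cL R$ for
$m\ne0$, so the case $m=0$ follows by continuity.

\subsection{The remainder}\label{remainder}

Let $\delta\le1$. Below, $C$ denotes large constants which depend only on the
$k_i$ and on the compact subset of $D$. Since $\varphi_k(v)\le C\min(1,e^v)$ and
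$0<\mu<1$, we may differentiate (\ref{f}) under the integral for $\delta\ge0$,
and
\[
|\partial_\delta^jf_k|\le C(1+y^2)^j\,s\qquad(j=0,1,2)\ .
\]
Moreover $f_0$ decreases with $\delta$. Taylor's formula therefore gives, for all
$y$,
\begin{equation}
|G_\delta-G_0-\delta\dot G_0|\le
C\delta^2\,(1+y^2)^2\,s^p(1+s)^2\,e^{-f_0/2}\ ,\label{taylor}
\end{equation}
with $f_0$ evaluated at $\delta$. (We have weakened $e^{-f_0}$ to $e^{-f_0/2}$
for use in Appendix A.) Split the integral (\ref{exact}) at $L=\delta^{-1/2}$.

For $y\le L$ we have $e^{-f_0/2}\le Ce^{-s/C}$. Indeed $s$ is bounded if $y\le0$,
and if $0\le y\le L$ the part $0\le v\le1$ of (\ref{f}), where
$\delta(v-y)^2\le1$, shows that $f_0\ge s/C$. As $m<p\mu$, the integral of
$e^{-my}$ times (\ref{taylor}) over $y\le L$ is $O(\delta^2)$.

For $y>L$, the terms $G_0$ and $\dot G_0$ contribute $O(\delta^2)$ because of
their factor $e^{-s}$. To bound $G_\delta$ itself, note that for $k\ge1$
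\[
f_k\le CM\le e^{CL^2}\ ,\qquad
\int e^{-my}f_k\,\dd y=\Gamma(k-m)\int e^{mu}n(u)\,\dd u\le e^{CL^2}\ .
\]
Since $f_0$ increases with $y$ and $f_0(L)\ge e^{\mu L}/C$, it follows that
\begin{equation}
\int_L^\infty e^{-my}\,e^{-f_0/2}f_{k_1}\cdots f_{k_p}\,\dd y
\le\exp\big(CL^2-e^{\mu L}/C\big)=O(\delta^2)\ .\label{tail}
\end{equation}
This completes the proof of (a).

\subsection{Shifting the origin of the energies}

For the values (\ref{values}), $a$ tends to zero and (a) does not apply directly.
Put $u=\tilde u+\tau$ with $\tau=(\log a)/\mu\sim-(\log N)/(2\mu)$. This leaves
$M$ and $\langle P\rangle_m$ unchanged, and $Z^m=a^{m/\mu}\tilde Z^m$. The
levels $\tilde u_j$ have the density (\ref{density}) with the same $\delta$ and
with
\[
\tilde a=e^{-\delta\tau^2}\to1\ ,\qquad\tilde\mu=\mu+2\delta\tau\to\mu\ .
\]
So (a) applies to them, and gives (\ref{Zm}) with relative error
$O(\delta\tau^2)$.

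For the overlaps, fix $m$ and write the coefficients of (\ref{Q}) as
$Q_0(\mu)=R(m/\mu;\mu,\dots,\mu)$ and $Q_1(a,\mu)$. The parameter $a$ enters only
through $\theta$, and the coefficient of $\theta$ in (\ref{L}) is $2/\mu$ times
the total derivative $\sum_i\partial_i-(r/\mu)\partial_r$ with respect to $\mu$.
Hence
\[
Q_1(a,\mu)=Q_1(1,\mu)+\frac{2\log a}{\mu}\,Q_0'(\mu)\ ,
\]
also at $m=0$ by continuity. Using this for both $a$ and $\tilde a$, and
expanding in $\tilde\mu-\mu$,
\begin{align*}
\langle P\rangle_m&=Q_0(\tilde\mu)+\delta\,Q_1(\tilde a,\tilde\mu)+O(\delta^2)\\
&=Q_0(\mu)+\delta\,Q_1(a,\mu)
+2\delta^2\tau^2\Big[Q_0''(\mu)-\frac{Q_0'(\mu)}\mu\Big]+O(\delta^2|\tau|)\ .
\end{align*}
The first two terms are $\{R\}$ and the rest is $O(\log^2N/N^2)$. For $P_2$ one
has $Q_0=(1-\mu)/(1-m)$, so the square bracket is not zero. This proves (b).
\hfill$\square$

\section{Other forms of the result}

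We now recover the remaining formulas of \citep{DM15} for comparison.

\subsection{Explicit expressions}

Let $m\ne0$, $r=m/\mu$, $\ell=\log(ag)$ and $\chi=\Gamma''/\Gamma$. Apart from a
constant, $R$ is a product of factors $q(z)=\Gamma(k-z)/\Gamma(-z)$, for which
\[
q'/q=\Psi(-z)-\Psi(k-z)\ ,\qquad q''/q=\chi(k-z)-\chi(-z)+2\Psi(-z)\,q'/q\ .
\]
With $S=\sum_i[\Psi(-\mu)-\Psi(k_i-\mu)]$ and $U=\Psi(-r)-\Psi(p-r)$,
substitution in (\ref{L}) gives
\begin{align*}
\frac{\cL R}R={}&\frac{2S}\mu\big[\ell-\Psi(p-r)\big]
-\frac{2U}{\mu^2}\big[1+r\ell+m\Psi(-\mu)\big]\\
&-\sum_i\big[\chi(k_i-\mu)-\chi(-\mu)\big]
-\frac r{\mu^2}\big[\chi(p-r)-\chi(-r)\big]\ .
\end{align*}
Opening the brackets yields the terms of equation (44) of \citep{DM15} one by
one.

For $p=1$ we have $R=(r\mu_1/m)\,Q_0(\mu_1)$ with
$Q_0(\mu)=\prod_{j=1}^{k-1}(j-\mu)/(j-m)$, so that
$\cL R=\frac2\mu(\theta-1+\mu/m)\,Q_0'-Q_0''$. Since $\Psi(1+z)=\Psi(z)+1/z$,
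\[
\{R\}=Q_0+\frac{2\delta}\mu\Big[\ell+\mu\Psi(1-\mu)
-\Psi\Big(1-\frac m\mu\Big)\Big]Q_0'-\delta\,Q_0''\ .
\]
In the REM, $\delta=\mu^2/(4N\log2)$ and
$ag=\Gamma(1-\mu)/(2\sqrt{\pi N\log2})$. Setting $m=0$ gives equation (39) of
\citep{DM15}.

\subsection{The contour integrals}

In \citep{DM15} the moments (\ref{Zm}) are found a second time, from the saddle
point of a contour integral whose inner integral diverges on the contour used.
Our proof does not need that calculation. The representation itself becomes a
convergent identity if the contour is made vertical, as was proposed for a single
integral in \citep{CPV}. Let $V$ be the line $\operatorname{Re}z=1/2$, directed
downwards. Mellin inversion of
$\int_0^\infty(1-e^{-X})X^{-z-1}\dd X=-\Gamma(-z)$ gives the absolutely
convergent integral
\[
1-e^{-X}=\int_V\frac{\dd z}{2\pi i}\,\Gamma(-z)\,X^z\qquad(X>0)\ .
\]
In the Poisson model $\langle1-e^{-tZ}\rangle=1-e^{-F}$ with
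$F=\int(1-e^{-te^u})\,n(u)\,\dd u$. Taking $X=F$ and then $X=te^u$, we get for
$0<m<1$ the iterated integral
\[
\langle Z^m\rangle=-\frac1{\Gamma(-m)}\int_0^\infty\frac{\dd t}{t^{m+1}}
\int_V\frac{\dd r}{2\pi i}\,\Gamma(-r)
\left(\int_V\frac{\dd z}{2\pi i}\,\Gamma(-z)\,t^z\int e^{zu}n(u)\,\dd u
\right)^{r}\ .
\]
This is equation (59) of \citep{DM15}, on the contour $V$.

\section{Conclusion}

For $T<T_c$ and $m<T/T_c$, each of the fluctuations (\ref{moments}) can be traced
to one step of the proof. The variance of the block sizes comes from
$\partial_\delta n=-\partial_\mu^2n$, a heat equation with the sign reversed. The
variance of the number of blocks, and its covariance with their sizes, come from
the terms in $x^2$ and $x$ in (\ref{Gdot}). The mean shifts come from the product
rule, which moves $\partial_r$ past $B$ and $rB$. It would be interesting to know
whether rules like (\ref{rules}), with one variable $r$ for each step of symmetry
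breaking, give the corrections for several groups of copies in the generalised
REM of \citep{DM17}.

\appendix

\section{A fixed number of levels}

In this appendix we show that replacing $e^{-f_0}$ by $w_M$ changes
(\ref{exact}) by $O(\delta^2)$. For small $\delta$ we have $M\ge2p+2$. Put
$z=f_0/M\in[0,1]$. From $0\le e^{-z}-(1-z)\le z^2/2$ we get
$(1-z)^{M-p}\le e^{-f_0/2}$ and
\[
0\le e^{-(M-p)z}-(1-z)^{M-p}\le\frac{Mz^2}2\,e^{-f_0/2}\ ,\qquad
0\le e^{-(M-p)z}-e^{-f_0}\le pz\,e^{-f_0/2}\ .
\]
For $\nu=M$ the prefactor in (\ref{w}) lies between $1-p^2/M$ and $1$. Since
$f_0\le s$ and $1/M=O(\delta^2)$, it follows that
\[
w_M\le e^{-f_0/2}\ ,\qquad|w_M-e^{-f_0}|\le C\delta^2(1+s)^2\,e^{-f_0/2}\ .
\]
For $y\le L$ the change in $G_\delta$ is therefore bounded by the right hand side
of (\ref{taylor}), and for $y>L$ both integrals are bounded by (\ref{tail}). Both
contributions are $O(\delta^2)$, as shown in section \ref{remainder}.

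\end{document}
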